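\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Fact}[Thm]{Fact}
\newtheorem{Def}{Definition}
\newtheorem*{ThmMain}{Theorem~\ref{thm:main}}
\newtheorem*{ThmMax}{Theorem~\ref{thm:max}}
\newtheorem*{CorComm}{Corollary~\ref{cor:comm}}
\newtheorem*{ThmApprox}{Theorem~\ref{thm:approx}}

\newcommand\ket[1]{| #1 \rangle}
\newcommand\bra[1]{\langle #1 |}
\newcommand\mbR{\mathbb{R}}
\newcommand\mbC{\mathbb{C}}
\newcommand\mbE{\mathbb{E}}
\newcommand\prank{\mathtt{rank}_{\mathtt{psd}}}
\newcommand\aprank{\mathtt{rank}_{\mathtt{psd},\epsilon}}
\newcommand\tr{\mathtt{tr}}
\newcommand\qcorr{\mathsf{QCorr}}
\newcommand\qcomm{\mathsf{QComm}}
\newcommand\rmax{\mathsf{R}_{\max}}

\begin{document}

\title{Sharp PSD-Rank Bounds on\\ Multipartite Quantum Correlation Complexity}
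\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
The quantum correlation complexity $\qcorr(P)$ of a $k$-partite distribution $P$ is the least total number of qubits in a shared state from which $P$ can be sampled by local measurements. With $L=\lceil\log_2\prank(P)\rceil$, Jain, Wei, Yao and Zhang proved that $\frac{k}{2k-2}L\le\qcorr(P)\le kL$. We obtain the sharp form of this theorem.
\begin{enumerate}
\item The lower bound can be doubled, so that $\frac{k}{k-1}L\le\qcorr(P)\le kL$. When $L\ge k(2\log_2k+11)$, every integer in this interval is attained by a distribution with that value of $L$.

\item Consider all distributions, on arbitrary finite alphabets, generated by states with local dimensions $d_1\le\dots\le d_k$. Their largest PSD-rank is at most $d_1\cdots d_{k-1}$, and at least $1-5k/\sqrt{d_1}$ times this number.

\item Generating $P$ by communication takes at least $L$ qubits. For every $k$, this bound and the known upper bound $\frac{k-1}{k}\qcorr(P)$ coincide on distributions of arbitrarily large complexity.

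\item For generation with fidelity $1-\epsilon$, the inequalities in the first item hold with the approximate PSD-rank. Both coefficients remain optimal for every fixed $0<\epsilon<1$.
\end{enumerate}
\end{abstract}

\section{Introduction}

Parties who cannot communicate can produce correlated outputs only if they share something in advance. Zhang \cite{Zha12} proposed to measure a target distribution by the size of the smallest shared \emph{seed} from which it can be produced. For two parties with a quantum seed, Jain, Shi, Wei and Zhang \cite{JSWZ13} showed that $\lceil\log\prank(P)\rceil$ qubits per party are necessary and sufficient. Here $\prank$ is the PSD-rank, known from the theory of extended formulations \cite{FMP+12}, and logarithms are to base 2.

Jain, Wei, Yao and Zhang \cite{JWYZ} took up the same question for $k$ parties. They introduced the PSD-rank of a tensor and proved that its logarithm determines the seed size up to a factor of $2k-2$. This rank was later placed in a general theory of positive tensor decompositions \cite{DHN19}, and its border version was studied in \cite{KND25}. To our knowledge, the bounds of \cite{JWYZ} have remained the best general ones. In this paper we improve them, and for each $k$ we determine, up to finitely many cases, which values the two quantities can take together. Throughout, $k\ge2$ and all distributions have finite alphabets.

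\subsection{Correlation complexity and PSD-rank}\label{intro:corr}

We use the two notions as defined in \cite{JWYZ}.

\begin{Def}
A seed of format $(d_1,\dots,d_k)$ is a quantum state $\sigma$, possibly mixed, on $\mbC^{d_1}\otimes\dots\otimes\mbC^{d_k}$. It generates a distribution $P$ if there are local measurements $\{E^{(t)}_{x_t}\}_{x_t}$ with
\[
P(x_1,\dots,x_k)=\tr\big(\sigma\,(E^{(1)}_{x_1}\otimes\dots\otimes E^{(k)}_{x_k})\big).
\]
The quantum correlation complexity $\qcorr(P)$ is the minimum of $\sum_t\lceil\log d_t\rceil$ over all seeds generating $P$.
\end{Def}

\begin{Def}
A PSD factorization of size $r$ of a nonnegative tensor $P$ consists of complex $r\times r$ matrices $C^{(t)}_{x_t}\succeq0$ such that
\[
P(x_1,\dots,x_k)=\sum_{i,j=1}^r\prod_{t=1}^kC^{(t)}_{x_t}(i,j).
\]
The smallest size is the PSD-rank $\prank(P)$.
\end{Def}

Theorem 3 of \cite{JWYZ} states that
\begin{equation}\label{eq:old}
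\frac{k}{2k-2}\lceil\log\prank(P)\rceil\le\qcorr(P)\le k\lceil\log\prank(P)\rceil.
\end{equation}
Our main result doubles the left side. It also shows that, once the PSD-rank is large, no other constraint relates $\qcorr(P)$ to $\lceil\log\prank(P)\rceil$.

\begin{Thm}\label{thm:main}
For every $k$-partite distribution $P$, the integers $L=\lceil\log\prank(P)\rceil$ and $N=\qcorr(P)$ satisfy
\[
\frac{k}{k-1}L\le N\le kL.
\]
Conversely, every pair of integers $(L,N)$ satisfying these inequalities and $L\ge k(2\log k+11)$ arises from some $k$-partite distribution.
\end{Thm}

For $k=2$ the two sides meet and give the characterization of \cite{JSWZ13}, which \eqref{eq:old} does not recover. The new inequality has a short proof. Most of the work is in the converse, for which we need to know how large a PSD-rank a seed of given format can produce.

\begin{Def}
$\rmax(d_1,\dots,d_k)$ is the largest PSD-rank of a distribution generated by a seed of format $(d_1,\dots,d_k)$, with no restriction on the sizes of the alphabets.
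\end{Def}

\begin{Thm}\label{thm:max}
For all $d_1\le\dots\le d_k$,
\[
\Big(1-\frac{5k}{\sqrt{d_1}}\Big)\,d_1\cdots d_{k-1}\le\rmax(d_1,\dots,d_k)\le d_1\cdots d_{k-1}.
\]
In particular, $\rmax(d,\dots,d)=(1-o(1))\,d^{k-1}$ as $d/k^2\to\infty$.
\end{Thm}

Counting parameters is a standard way to bound generic ranks; see \cite{GRT15} for the PSD-rank of polytopes. A direct count is too weak here. With $d^2$ outcomes per party, seeds of format $(d,\dots,d)$ give a family of dimension $d^{2k}-1$, while a factorization has $kd^2r^2$ parameters. This yields only about $d^{k-1}/\sqrt k$. It identifies the coefficient $k/(k-1)$, but loses $\frac12\log k$ in $L$.

To remove the loss we use distributions whose entries are values of a polynomial with many zeros. We show that small factorizations of these distributions give a smooth factorization near one of the zeros. The polynomial can then be reconstructed from a small part of the derivatives at that point, and we count only that part. The idea of choosing PSD factors semialgebraically and expanding them at a smooth point is taken from Fawzi \cite{Faw19}, who built on Scheiderer \cite{Sch18}. They used it to rule out semidefinite representations of any finite size.

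The examples for Theorem \ref{thm:max}, and hence most of those for Theorem \ref{thm:main}, are not explicit, and we do not estimate their alphabets. We leave open which pairs $(L,N)$ occur below the threshold in Theorem \ref{thm:main}.

\subsection{Communication complexity}\label{intro:comm}

Let $\qcomm(P)$ be the least total number of qubits that the parties must exchange to generate $P$ when they have no seed. As in \cite{JWYZ}, the pattern of messages is fixed by the protocol. Corollary 6 of \cite{JWYZ} gives $\frac12\qcorr(P)\le\qcomm(P)\le\frac{k-1}{k}\qcorr(P)$. We add a lower bound in terms of the PSD-rank, and show that this upper bound is attained by classical distributions for every $k$.

\begin{Cor}\label{cor:comm}
For every $k$-partite distribution $P$,
\[
\lceil\log\prank(P)\rceil\le\qcomm(P)\le\frac{k-1}{k}\qcorr(P).
\]
For each integer $n$ with $(k-1)n\ge k(2\log k+11)$, there is a $P$ for which all three quantities equal $(k-1)n$.
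\end{Cor}

\subsection{Approximate correlation complexity}\label{intro:approx}

The lower bound in Theorem \ref{thm:max} relies on exact zeros, so one may ask whether better coefficients are possible when errors are allowed. They are not.

\begin{Def}
For $0<\epsilon<1$, let $\qcorr_\epsilon(P)$ and $\aprank(P)$ be the minima of $\qcorr(Q)$ and $\prank(Q)$ over distributions $Q$ on the sample space of $P$ with fidelity $\sum_x\sqrt{P(x)Q(x)}\ge1-\epsilon$.
\end{Def}

Allowing quantum states as approximations does not change $\qcorr_\epsilon(P)$, because measuring in the standard basis cannot lower the fidelity with $P$. The case $k=2$ of the inequalities below is Theorem 7 of \cite{JWYZ}, which counts qubits per party.

\begin{Thm}\label{thm:approx}
For every $k$-partite distribution $P$ and $0<\epsilon<1$,
\[
\frac{k}{k-1}\lceil\log\aprank(P)\rceil\le\qcorr_\epsilon(P)\le k\lceil\log\aprank(P)\rceil,
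\]
and neither coefficient can be improved for any fixed $k$ and $\epsilon$. Moreover, there is an absolute constant $c>0$ such that, for all $k,d\ge2$ and $0<\epsilon<1$, some distribution $P$ on $\{1,\dots,d\}^k$ has
\[
\aprank(P)\ge c\,(1-\epsilon)^{12}\,d^{k-1}/k^3.
\]
\end{Thm}

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. The subscript $-t$ refers to all parties except party $t$.

\medskip\noindent{\bf PSD factorizations.}
The PSD-rank is unchanged by positive scaling and does not increase when the alphabets are restricted. Block diagonal factors show that it is subadditive. We also speak of factorizations of functions on infinite product sets, with the same definition.

Write $C^{(t)}_{x_t}=A_t(x_t)A_t(x_t)^\dag$ with $r\times r$ matrices $A_t(x_t)$. For a tuple $e=(e_1,\dots,e_k)$ of vectors in $\mbC^r$, define the \emph{amplitude}
\begin{equation}\label{eq:amp}
T_e(x)=\sum_{i=1}^r\prod_{t=1}^k\big(A_t(x_t)e_t\big)_i.
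\end{equation}
It is multilinear in $e$. If $\mathcal E$ is the set of $k$-tuples of standard basis vectors, expanding the squares gives
\begin{equation}\label{eq:sos}
P(x)=\sum_{e\in\mathcal E}|T_e(x)|^2.
\end{equation}

\medskip\noindent{\bf Seeds and measurements.}
We need two known facts. The first is used in \cite{JWYZ}; see also \cite{KND25}.

\begin{Fact}\label{fact:terms}
If a pure state is a sum of $r$ product vectors, then every distribution it generates has PSD-rank at most $r$.
\end{Fact}
\begin{proof}
For the state $\sum_{i=1}^r\bigotimes_t\ket{v^t_i}$, take $C^{(t)}_{x_t}(i,j)=\bra{v^t_i}E^{(t)}_{x_t}\ket{v^t_j}$.
\end{proof}

\begin{Fact}\label{fact:diag}
Suppose the matrix $[P(x_t,x_{-t})]$ has a $g\times g$ diagonal submatrix with positive diagonal. Then $d_t\ge g$ for every seed generating $P$.
\end{Fact}
\begin{proof}
The submatrix has entries $\tr(E_i\rho_j)$, where the $E_i$ are measurement operators of party $t$ and the $\rho_j$ are its unnormalized conditional states. Choose $v_j$ in the range of $\rho_j$ with $E_jv_j\ne0$. Since $E_iv_j=0$ for $i\ne j$, the $v_j$ are linearly independent.
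\end{proof}

\medskip\noindent{\bf Real algebraic geometry.}
A set is \emph{semialgebraic} if it is described by a Boolean combination of sign conditions on finitely many real polynomials. A map is semialgebraic if its graph is. We identify $\mbC$ with $\mbR^2$ for this purpose.

\begin{Fact}[\cite{BCR98}; see also {\cite[Theorems 4 and 6]{Faw19}}]\label{fact:sa}
\leavevmode
\begin{enumerate}
\item A set defined by a first-order formula over the ordered field $\mbR$ is semialgebraic.
\item If $Y\subseteq\mbR^a\times\mbR^b$ is semialgebraic, there is a semialgebraic map $\alpha$, defined on the projection of $Y$ to $\mbR^a$, whose graph lies in $Y$.
\item A semialgebraic map on an open ball is smooth on a dense open subset of the ball.
\end{enumerate}
\end{Fact}

\begin{Fact}[\cite{War68,PR93}]\label{fact:warren}
If $D\ge V$, then $D$ real polynomials of degree at most $\delta$ in $V$ variables have at most $(8\mathrm e\delta D/V)^V$ sign patterns in $\{-,0,+\}^D$.
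\end{Fact}

\section{Maximum PSD-Rank for Seeds of a Given Format}

This section proves Theorem \ref{thm:max}. We begin with two lemmas. The first turns factorizations on finite sets into a differentiable factorization near a point of a prescribed set $Z$. Since $Z$ may have measure zero, smoothness almost everywhere is not enough.

\begin{Lem}\label{lem:smooth}
Let $F$ be a nonnegative polynomial on $\mbR^{p_1}\times\dots\times\mbR^{p_k}$ whose restriction to every finite product set has PSD-rank at most $r$. Let $Z$ be the image of a polynomial map from a Euclidean space to this product, and suppose that $Z$ projects onto each $\mbR^{p_t}$. Then there are a point $u^0\in Z$, open sets $U_t\ni u^0_t$, and maps $A_t:U_t\to\mbC^{r\times r}$ of class $C^k$ such that the matrices $A_t(u_t)A_t(u_t)^\dag$ factorize $F$ on $U_1\times\dots\times U_k$.
\end{Lem}

\begin{proof}
Fix $t$. For $u\in\mbR^{p_t}$, let $\mu(u)$ be the vector of all monomials in $u$ of degree at most $\deg F$. Consider the real vector space of pairs $(C,\mu)$, where $C$ is a Hermitian $r\times r$ matrix and $\mu$ is a real vector of the same length as $\mu(u)$. Given a linear operator $\Lambda$ on this space, call $A\in\mbC^{r\times r}$ \emph{admissible} for $(\Lambda,u)$ if
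\[
\Lambda\big(AA^\dag,\mu(u)\big)=0.
\]
By Fact \ref{fact:sa}, a semialgebraic map $\alpha_t(\Lambda,u)$ selects an admissible matrix whenever one exists. Let $U_t(\Lambda)$ be the open set of points having a neighbourhood on which $\alpha_t(\Lambda,\cdot)$ is defined and of class $C^k$. Put
\[
\mathcal B_t=\{(\Lambda,u):\alpha_t(\Lambda,u)\text{ is defined and }u\notin U_t(\Lambda)\}.
\]
This set has a first-order definition, so it is semialgebraic. Each fibre $\mathcal B_t(\Lambda)$ has empty interior, by the third part of Fact \ref{fact:sa}.

Describe $\mathcal B_t$ by the signs of finitely many polynomials in $(\Lambda,u)$. For fixed $\Lambda$, multiply those that are not identically zero in $u$. Near a point where this product is nonzero, all the signs are constant, so the point cannot lie in $\mathcal B_t(\Lambda)$. Hence there is a number $\Delta$, independent of $t$ and $\Lambda$, such that each $\mathcal B_t(\Lambda)$ lies in the zero set of a nonzero polynomial of degree at most $\Delta$.

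Let $K_t$ be the dimension of the space of polynomials of degree at most $\Delta$ on $\mbR^{p_t}$, and let $K=\sum_tK_t$. Choose $u^1,\dots,u^K\in Z$ so that, for each $t$, the evaluation functionals at any $K_t$ or fewer of the points $u^1_t,\dots,u^K_t$ are linearly independent on that space. The points can be chosen one at a time. At each step it suffices that finitely many nonzero polynomials, each depending on a single $u_t$, do not vanish at the new point. By the projection hypothesis, each of them remains nonzero after composition with the parametrization of $Z$, and so does their product. With this choice, a fibre $\mathcal B_t(\Lambda)$ contains $u^\nu_t$ for at most $K_t-1$ indices $\nu$.

Start from a factorization of size $r$ on the product of the finite sets $X_t=\{u^1_t,\dots,u^K_t\}$. For $t=1,\dots,k$ in turn, change the factor and the domain of party $t$ as follows. For each $u_{-t}$ in the current domains of the other parties, the requirement
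\[
\sum_{i,j}C(i,j)\prod_{v\ne t}C^{(v)}_{u_v}(i,j)=F(u,u_{-t})
\]
is a homogeneous real linear equation in $(C,\mu(u))$. All these equations together define a subspace, which is the kernel of some $\Lambda$. The current factor shows that every $u\in X_t$ has an admissible matrix. Replace $X_t$ by $U_t=U_t(\Lambda)$ and take $A_t=\alpha_t(\Lambda,\cdot)$. This gives a factorization on the new product domain, and $u^\nu_t\in U_t$ for all but at most $K_t-1$ indices $\nu$.

Since $\sum_t(K_t-1)<K$, some $u^\nu$ lies in $U_1\times\dots\times U_k$ at the end. Take it as $u^0$.
\end{proof}

To exhibit $h$ independent values of a $k$-linear map, one might need $kh$ input vectors in total. The second lemma shows that $h+k-1$ suffice. This saving is what removes the dependence on $k$ from the leading constant in Theorem \ref{thm:max}.

\begin{Lem}\label{lem:span}
Let $\Phi:(\mbC^r)^k\to\mbC^s$ be a multilinear map whose values span a space of dimension at least $h\ge1$. Then there are tuples $e^1,\dots,e^h$ such that $\Phi(e^1),\dots,\Phi(e^h)$ are linearly independent and
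\[
\sum_{t=1}^k\big|\{e^1_t,\dots,e^h_t\}\big|\le h+k-1.
\]
\end{Lem}

\begin{proof}
Given positive integers $n=(n_1,\dots,n_k)$, consider configurations $S=(S_1,\dots,S_k)$ in which $S_t$ is a list of $n_t$ vectors. Let $W(S)$ be the span of $\Phi(S_1\times\dots\times S_k)$, and let $w(n)$ be its largest possible dimension. Then $w(1,\dots,1)=1$. It suffices to prove that if $w(n)<h$, increasing some $n_t$ by one increases $w$. Indeed, at most $h-1$ such steps then lead to $w(n)\ge h$.

Suppose that no such step increases $w$. Call $S$ \emph{maximal} if $\dim W(S)=w(n)$. Appending any vector to any list of a maximal $S$ leaves $W(S)$ unchanged. Therefore $W(S')\subseteq W(S)$ whenever $S$ is maximal and $S'$ differs from it in just one list.

Fix a maximal $S$. For any configuration $S'$ of the same lengths, form
\[
S^{(t)}=(S'_1,\dots,S'_t,S_{t+1},\dots,S_k),\qquad 0\le t\le k.
\]
The set of $S'$ for which all $S^{(t)}$ are maximal is Zariski open. It contains $S$, so it is dense. For $S'$ in this set,
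\[
W(S')=W(S^{(k)})\subseteq\dots\subseteq W(S^{(0)})=W(S).
\]
By continuity every value of $\Phi$ lies in $W(S)$, which contradicts $w(n)<h$.
\end{proof}

\begin{ThmMax}[Restated]
For all $d_1\le\dots\le d_k$,
\[
\Big(1-\frac{5k}{\sqrt{d_1}}\Big)\,d_1\cdots d_{k-1}\le\rmax(d_1,\dots,d_k)\le d_1\cdots d_{k-1}.
\]
\end{ThmMax}

\begin{proof}
Upper bound: Purify the seed and give the purifying register to party $k$. Expanding in the standard bases of the first $k-1$ parties writes the pure state as a sum of $d_1\cdots d_{k-1}$ product vectors. Now apply Fact \ref{fact:terms}.

\medskip
Lower bound: We may assume $\sqrt{d_1}>5k$. Put $r=\rmax(d_1,\dots,d_k)$ and $h=\lfloor\sqrt{d_1}\rfloor$, and define the positive integers
\[
m_t=\begin{cases}d_t-1,&t\le k-2,\\ d_t-1-2h,&t\in\{k-1,k\},\end{cases}
\qquad
M=\prod_{t=1}^km_t,
\qquad
\Gamma=\sum_{\emptyset\ne I\subsetneq[k]}\ \prod_{t\in I}m_t.
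\]

\emph{Step 1: the distributions.}
Each party $t$ has a variable $z_t\in\mbR^{m_t}$. In addition, party $k-1$ has $y'\in\mbR^{2h}$ and party $k$ has $y\in\mbR^{2h}$. Let $u_t\in\mbR^{d_t-1}$ collect the variables of party $t$. For a tuple $f=(f_1,\dots,f_{2h})$ of real multilinear forms in $z=(z_1,\dots,z_k)$, set
\[
F_f(u)=\sum_{j=1}^{2h}\big(y_j-y'_j-f_j(z)\big)^2.
\]
We identify each $f_j$ with its coefficient tensor, so $f$ ranges over $\mbR^{2hM}$.

We claim that $F_f$ has PSD-rank at most $r$ on every finite set $X_1\times\dots\times X_k$. Write $\ket{\hat u_t}=(1,u_t)\in\mbC^{d_t}$. The function $y_j-y'_j-f_j(z)$ is affine in each $u_t$, so it equals $\bra{\psi_j}\big(\bigotimes_t\ket{\hat u_t}\big)$ for some vector $\ket{\psi_j}$. By enlarging the sets, we may assume that $F_f$ is not identically zero on their product and that each $G_t=\sum_{u_t\in X_t}\ket{\hat u_t}\bra{\hat u_t}$ is invertible. With $G=\bigotimes_tG_t$, take
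\[
E^{(t)}_{u_t}=G_t^{-1/2}\ket{\hat u_t}\bra{\hat u_t}G_t^{-1/2},
\qquad
\sigma\propto G^{1/2}\Big(\sum_j\ket{\psi_j}\bra{\psi_j}\Big)G^{1/2}.
\]
This seed has format $(d_1,\dots,d_k)$ and generates a distribution proportional to $F_f$. The claim follows from the definition of $r$.

\emph{Step 2: a few amplitudes with independent gradients.}
Fix $f$. The zero set $Z=\{y=y'+f(z)\}$ of $F_f$ is parametrized by $(y',z)$ and projects onto the space of each party. Lemma \ref{lem:smooth} gives a $C^k$ factorization of size $r$ near a point $u^0\in Z$. Let $T_e$ be its amplitudes. By \eqref{eq:sos} and multilinearity in $e$, every $T_e$ vanishes on $Z$ near $u^0$.

Consider the multilinear map
\[
\Phi(e)=\nabla_yT_e(u^0)\in\mbC^{2h}.
\]
For $v\in\mbR^{2h}$, move the coordinate $y$ of $u^0$ by $\eta v$. Then $F_f$ takes the value $\eta^2\|v\|^2$. Dividing \eqref{eq:sos} by $\eta^2$ and letting $\eta\to0$ gives
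\[
\|v\|^2=\sum_{e\in\mathcal E}|\Phi(e)\cdot v|^2.
\]
If the values of $\Phi$ spanned fewer than $h$ complex dimensions, the conditions $\Phi(e)\cdot v=0$ would amount to fewer than $2h$ real equations. They would then have a nonzero real solution, contradicting this identity. So Lemma \ref{lem:span} applies. Let $e^1,\dots,e^h$ be the tuples it provides, and let $B$ be the $h\times2h$ matrix with rows $\Phi(e^l)$. It has rank $h$.

\emph{Step 3: differentiating along the zero set.}
For $I\subseteq[k]$, let $\partial_I$ denote the tensor of mixed partial derivatives with respect to one coordinate of each $z_t$, $t\in I$. It has $\prod_{t\in I}m_t$ entries. All derivatives below are evaluated at $u^0$.

Keep $y'$ fixed and substitute $y=y'+f(z)$ in $T_{e^l}$. The resulting function of $z$ is zero, and we apply $\partial_{[k]}$ to it. By the chain rule, the result is a sum of terms
\[
\big(\partial_{I_0}\partial_{y_{j_1}}\cdots\partial_{y_{j_q}}T_{e^l}\big)\otimes\partial_{I_1}f_{j_1}\otimes\dots\otimes\partial_{I_q}f_{j_q},
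\]
where $I_0,\dots,I_q$ are disjoint sets with union $[k]$, and only $I_0$ may be empty. Tensor indices are always arranged in the order of the parties. There are three kinds of terms.
\begin{itemize}
\item By \eqref{eq:amp}, the term with $q=0$ is $\sum_{i=1}^r\bigotimes_tg_{t,i}(e^l_t)$, where
\[
g_{t,i}(v)=\nabla_{z_t}\big(A_t(u_t)v\big)_i\in\mbC^{m_t}.
\]
\item The terms with $q=1$ and $I_0=\emptyset$ add up to $\sum_jB(l,j)f_j$, because $\partial_{[k]}f_j$ is the coefficient tensor of $f_j$.
\item Every other term has a factor $\partial_If_j$ with $\emptyset\ne I\subsetneq[k]$. Choose one such factor in each term and group the terms accordingly.
\end{itemize}
Hence there are tensors $H_{l,I,j}\in\bigotimes_{t\notin I}\mbC^{m_t}$ such that, for every $l\in[h]$,
\begin{equation}\label{eq:recover}
\sum_{j=1}^{2h}B(l,j)f_j
=-\sum_{i=1}^r\bigotimes_{t=1}^kg_{t,i}(e^l_t)
-\sum_{\emptyset\ne I\subsetneq[k]}\ \sum_{j=1}^{2h}\partial_If_j\otimes H_{l,I,j}.
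\end{equation}

\emph{Step 4: counting parameters.}
Choose a set $J$ of $h$ columns on which $B$ is invertible, and solve \eqref{eq:recover} for $(f_j)_{j\in J}$. This expresses $f$ as a rational function of the following data, which we now treat as independent complex variables:
\begin{center}
\begin{tabular}{ll}
the matrix $B$ & $2h^2$ variables,\\
the tensors $f_j$ with $j\notin J$ & $hM$ variables,\\
the vectors $g_{t,i}(v)$ with $v\in\{e^1_t,\dots,e^h_t\}$ & at most $(h+k-1)\,r\,d_k$ variables,\\
the tensors $\partial_If_j$ & $2h\Gamma$ variables,\\
the tensors $H_{l,I,j}$ & $2h^2\Gamma$ variables.
\end{tabular}
\end{center}
The rational map depends only on $J$ and on which of the vectors $e^1_t,\dots,e^h_t$ coincide for each $t$. Thus the images of finitely many such maps cover all $f\in\mbR^{2hM}$.

The image of a rational map in fewer than $2hM$ variables lies in a proper algebraic subset of $\mbC^{2hM}$. Finitely many such subsets cannot cover $\mbR^{2hM}$, since a polynomial vanishing at all real points is zero. Therefore
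\[
2hM\le2h^2+hM+(h+k-1)\,r\,d_k+2h(h+1)\Gamma,
\]
and so
\begin{equation}\label{eq:count}
r\ge\frac{h}{h+k-1}\cdot\frac{M-2(h+1)(\Gamma+1)}{d_k}.
\end{equation}

Let $D=d_1\cdots d_k$. We have
\[
M\ge D\Big(1-\frac{k+4h}{d_1}\Big),
\qquad
\Gamma+1\le\sum_{t}\prod_{v\ne t}(m_v+1)\le\frac{kD}{d_1}.
\]
Substitute these in \eqref{eq:count}, and use $h\le\sqrt{d_1}<h+k-1$ and $3k<\sqrt{d_1}$. We obtain
\[
r\ge\frac{D}{d_k}\Big(1-\frac{k-1}{h+k-1}-\frac{3k+(2k+4)h}{d_1}\Big)
\ge\frac{D}{d_k}\Big(1-\frac{3k+4}{\sqrt{d_1}}\Big).
\]
Since $3k+4\le5k$, the theorem follows.
\end{proof}

\section{Quantum Correlation Complexity of Multipartite Distributions}

We now prove the main theorem of Subsection \ref{intro:corr}. For the converse we mix two seeds. One comes from Theorem \ref{thm:max} and controls the PSD-rank. The other has small PSD-rank but forces every party to use all of its qubits.

\begin{ThmMain}[Restated]
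For every $k$-partite distribution $P$, the integers $L=\lceil\log\prank(P)\rceil$ and $N=\qcorr(P)$ satisfy
\[
\frac{k}{k-1}L\le N\le kL.
\]
Conversely, every pair of integers $(L,N)$ satisfying these inequalities and $L\ge k(2\log k+11)$ arises from some $k$-partite distribution.
\end{ThmMain}

\begin{proof}
The right inequality is the one in \eqref{eq:old}. For the left one, some party holds at least $N/k$ qubits of an optimal seed. The upper bound of Theorem \ref{thm:max} then gives $L\le N-\lceil N/k\rceil\le\frac{k-1}{k}N$.

We turn to the converse. If $k=2$, then $N=2L$. The uniform distribution on $\{(x,x):x\in[2^L]\}$ has correlation complexity $2L$ by Fact \ref{fact:diag}, so it gives the required pair.

Let $k\ge3$. Write $N=n_1+\dots+n_k$ with $n_1\le\dots\le n_k\le n_1+1$, and put $d_t=2^{n_t}$. The assumptions imply
\[
n_k\le L\le N-n_k\qquad\text{and}\qquad n_1\ge11.
\]

\emph{A seed that needs $N$ qubits.}
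Let $w=d_k/8+1$ and $\Omega=\{1,2,3\}\times[w]\times\{0,1\}$. For $\omega=(i,p,b)\in\Omega$, give party $t$ the label
\[
\lambda_t(\omega)=
\begin{cases}
(\bot,b),&t=i,\\
(i,p,b),&t\ne i\text{ and }d_t=d_k,\\
(i,p),&t\ne i\text{ and }d_t=d_k/2.
\end{cases}
\]
Call labels of the first kind \emph{flags} and the others \emph{ordinary}. Party $t$ has $4w$ or $6w$ ordinary labels if $d_t=d_k$, and $2w$ or $3w$ otherwise. In all cases their number is greater than $d_t/2$ and at most $d_t-2$. Identify the labels with distinct standard basis vectors of $\mbC^{d_t}$, reserving the last two for flags. Let $\tau$ be the uniform mixture of the $6w$ product states $\bigotimes_t\ket{\lambda_t(\omega)}$, and let $P_0$ be its distribution in the standard basis.

Fix $t$. For each ordinary label of party $t$, choose one $\omega=(i,p,b)$ carrying it. Since $i\ne t$, the labels $\lambda_{-t}(\omega)$ contain a flag, which reveals $i$ and $b$. A party other than $t$ and $i$ reveals $p$. So $\lambda_{-t}(\omega)$ determines $\omega$. It follows that the matrix
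\begin{equation}\label{eq:diag}
\big[P_0\big(\lambda_t(\omega),\lambda_{-t}(\omega')\big)\big]_{\omega,\omega'},
\end{equation}
indexed by the chosen elements, is diagonal with positive diagonal. By Fact \ref{fact:diag}, party $t$ needs dimension greater than $d_t/2$, and hence at least $n_t$ qubits. Thus $\qcorr(P_0)=N$.

We also have $\prank(P_0)\le6w\le2^{n_k}$, while the right inequality of the theorem gives $\lceil\log\prank(P_0)\rceil\ge\lceil N/k\rceil=n_k$. So $P_0$ settles the case $L=n_k$. Assume from now on that $L>n_k$.

\emph{A seed of the right PSD-rank.}
Define $\theta>0$ and $a_1\le\dots\le a_k$ by
\[
\theta^{k-1}d_1\cdots d_{k-1}=\tfrac35\,2^L,\qquad a_t=\lfloor\theta d_t\rfloor.
\]
Since $d_t\le2d_1$, we have $(2\theta d_1)^{k-1}\ge2^{L-1}\ge2^{(k-1)(2\log k+11)}$. Hence $a_1\ge1024k^2$. Since $L\le N-n_k$, we have $\theta^{k-1}\le3/5$, and so $\theta\le1-\frac{2}{5(k-1)}$. Together these bounds give $a_t\le d_t-2$.

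By Theorem \ref{thm:max}, some seed $\sigma_1$ of format $(a_1,\dots,a_k)$ generates a distribution $P_1$ with
\[
\prank(P_1)\ge\frac{27}{32}\,a_1\cdots a_{k-1}
\ge\frac{27}{32}\Big(1-\frac1{1024k}\Big)\frac35\,2^L>2^{L-1}.
\]

\emph{The mixture.}
Embed $\sigma_1$ in the first $a_t$ coordinates of each $\mbC^{d_t}$, and use the seed $(\sigma_1+\tau)/2$. Each party tosses a private fair coin. On heads it measures in the standard basis. On tails it performs its measurement for $P_1$, with one extra outcome for the complement of the first $a_t$ coordinates. It outputs the coin and the result. Let $P$ be the output distribution.

Each product state in $\tau$ contains a flag, and flags lie outside the first $a_t$ coordinates. So the restriction of $P$ to tails, without the extra outcomes, is a positive multiple of $P_1$. This shows $\prank(P)>2^{L-1}$. In the other direction, subadditivity and Theorem \ref{thm:max} give
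\[
\prank(P)\le a_1\cdots a_{k-1}+6w\le\tfrac35\,2^L+\tfrac38\,2^L+6\le2^L.
\]
Therefore $\lceil\log\prank(P)\rceil=L$.

Finally, restrict $P$ to heads. Every column index in \eqref{eq:diag} contains a flag, which $\sigma_1$ never produces. So for each $t$, the distribution $P$ contains a positive multiple of the matrix \eqref{eq:diag}, and $\qcorr(P)\ge N$. Our seed has $N$ qubits, so equality holds.
\end{proof}

\section{Quantum Communication Complexity of Multipartite Distributions}

The result of Subsection \ref{intro:comm} follows from Theorem \ref{thm:main} and the usual expansion of a quantum protocol into product terms, due to Yao and Kremer \cite{Yao93,Kre95}.

\begin{CorComm}[Restated]
For every $k$-partite distribution $P$,
\[
\lceil\log\prank(P)\rceil\le\qcomm(P)\le\frac{k-1}{k}\qcorr(P).
\]
For each integer $n$ with $(k-1)n\ge k(2\log k+11)$, there is a $P$ for which all three quantities equal $(k-1)n$.
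\end{CorComm}

\begin{proof}
Purify an optimal protocol, so that it starts from a product vector and uses only local isometries before the final measurements. Write the state at each moment as a sum of product vectors. A local isometry preserves the number of terms. Sending a qubit at most doubles it, as one sees by expanding the sender's vector in the basis of that qubit. The final state thus has at most $2^{\qcomm(P)}$ terms, and Fact \ref{fact:terms} gives the left inequality.

The right inequality is from \cite{JWYZ}: the party with the largest share prepares the seed and distributes it. For the last claim, apply Theorem \ref{thm:main} with $(L,N)=((k-1)n,kn)$.
\end{proof}

\section{Approximate Correlation Complexity of Multipartite Distributions}

It remains to prove the theorem of Subsection \ref{intro:approx}. We count sign patterns, a method used for sign rank in \cite{AFR85} and recently for its approximate version in \cite{BHKR26}. A PSD factor has $r^2$ parameters, which is too many for this count, so we first compress it to rank $k$ at random. Lee and Theis \cite{LT12} used a related reduction from PSD-rank to rank that preserves the support.

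Fix $d$ and $k$, and put $D=d^k$, $\gamma=1-\epsilon$ and $\beta=\gamma^4/704$. Let $\mathcal T_r$ be the family of all sets
\[
\Big\{x\in[d]^k:\ \sum_{i,j=1}^r\prod_{t=1}^k\big(B_t(x_t)B_t(x_t)^\dag\big)(i,j)>1\Big\},
\]
where the $B_t(x_t)$ are complex $r\times k$ matrices. Each set is determined by the signs of $D$ polynomials of degree $2k$ in $V=2k^2dr$ real variables. If $V\le D$, then Fact \ref{fact:warren} and the inequality $\ln a\le\sqrt a$ give
\begin{equation}\label{eq:family}
\ln|\mathcal T_r|\le V\ln(16\mathrm ekD/V)\le\sqrt{16\mathrm ekDV}.
\end{equation}

\begin{Lem}\label{lem:threshold}
Let $P$ be uniform on a nonempty set $S\subseteq[d]^k$. If $\aprank(P)\le r$, then some $\Theta\in\mathcal T_r$ satisfies
\[
|\Theta\cap S|-\beta|\Theta|\ge\gamma^2|S|/88.
\]
\end{Lem}

\begin{proof}
Take a distribution $Q$ with fidelity at least $\gamma$ to $P$ and with factors $A_t(x_t)A_t(x_t)^\dag$ of size $r$. Let $G_1,\dots,G_k$ be $r\times k$ matrices whose entries are independent centred complex Gaussians of variance $1/k$. Define $\tilde Q$ by replacing each $A_t(x_t)$ with $A_t(x_t)G_t$.

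When the other factors are fixed and PSD, $\tilde Q(x)$ has the form $\tr(HG_tG_t^\dag)$ with $H\succeq0$, by the Schur product theorem. Its mean is $\tr H$, and its second moment is
\[
(\tr H)^2+\tfrac1k\tr(H^2)\le\big(1+\tfrac1k\big)(\tr H)^2.
\]
Integrating over one $G_t$ at a time gives $\mbE\,\tilde Q(x)=Q(x)$ and $\mbE\,\tilde Q(x)^2\le\mathrm e\,Q(x)^2$. By the Paley--Zygmund inequality, whenever $Q(x)>0$,
\[
\Pr\big[\tilde Q(x)>Q(x)/2\big]\ge\frac1{4\mathrm e}>\frac1{11}.
\]

Let $S'=\{x\in S:Q(x)\ge\gamma^2/(4|S|)\}$. Splitting the fidelity into sums over $S\setminus S'$ and $S'$, and applying Cauchy--Schwarz to the second, gives $\gamma\le\gamma/2+\sqrt{|S'|/|S|}$. Hence $|S'|\ge\gamma^2|S|/4$.

The set $\Theta=\{x:\tilde Q(x)>\gamma^2/(8|S|)\}$ belongs to $\mathcal T_r$, as we can rescale the factors of one party. The two bounds above give $\mbE|\Theta\cap S|\ge\gamma^2|S|/44$, and Markov's inequality gives $\mbE|\Theta|\le8|S|/\gamma^2$. So the expectation of $|\Theta\cap S|-\beta|\Theta|$ is at least $\gamma^2|S|/88$.
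\end{proof}

\begin{ThmApprox}[Restated]
For every $k$-partite distribution $P$ and $0<\epsilon<1$,
\[
\frac{k}{k-1}\lceil\log\aprank(P)\rceil\le\qcorr_\epsilon(P)\le k\lceil\log\aprank(P)\rceil,
\]
and neither coefficient can be improved for any fixed $k$ and $\epsilon$. Moreover, there is an absolute constant $c>0$ such that, for all $k,d\ge2$ and $0<\epsilon<1$, some distribution $P$ on $[d]^k$ has
\[
\aprank(P)\ge c\,(1-\epsilon)^{12}\,d^{k-1}/k^3.
\]
\end{ThmApprox}

\begin{proof}
The two inequalities follow by minimizing those of Theorem \ref{thm:main} over the approximating distributions.

Next we prove the last claim. Let $r=\lfloor c\gamma^{12}d^{k-1}/k^3\rfloor$, where $c$ is a sufficiently small constant. It suffices to find $P$ with $\aprank(P)>r$. We may assume $r\ge1$, which implies $\gamma^6D\ge1/c$. Put
\[
p=\beta/2,\qquad \xi=\gamma^2pD/176.
\]
Note that $\xi$ is an absolute constant times $\gamma^6D$. Since $V\le2c\gamma^{12}D/k\le D$, the bound \eqref{eq:family} gives $\ln|\mathcal T_r|\le\sqrt{32\mathrm ec}\,\gamma^6D\le\xi/2$ for small $c$.

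Include each point of $[d]^k$ in $S$ independently with probability $p$. For a fixed set $\Theta$,
\[
\mbE\,\mathrm e^{|\Theta\cap S|}=\big(1+p(\mathrm e-1)\big)^{|\Theta|}\le\mathrm e^{\beta|\Theta|}.
\]
Thus $|\Theta\cap S|-\beta|\Theta|\ge\xi$ has probability at most $\mathrm e^{-\xi}$. The probability that this happens for some $\Theta\in\mathcal T_r$ is at most $\mathrm e^{-\xi/2}$. By Chebyshev's inequality, $|S|<pD/2$ has probability at most $4/(pD)$. For small $c$ these two probabilities sum to less than one. So there is a nonempty $S$ with
\[
|\Theta\cap S|-\beta|\Theta|<\xi\le\gamma^2|S|/88\qquad\text{for all }\Theta\in\mathcal T_r.
\]
By Lemma \ref{lem:threshold}, the uniform distribution $P$ on $S$ has $\aprank(P)>r$.

For $d=2^n$ this distribution serves as its own seed, so $\qcorr_\epsilon(P)\le kn$. For fixed $k$ and $\epsilon$ we also have $\log\aprank(P)\ge(k-1)n-O(1)$. Letting $n\to\infty$ shows that the coefficient $k/(k-1)$ is optimal.

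For the other coefficient, let $P$ be uniform on $\{(x,\dots,x):x\in[2^n]\}$, so that $\aprank(P)\le2^n$. Suppose a seed of format $(d_1,\dots,d_k)$ generates $Q$ with fidelity at least $\gamma$ to $P$. For each $t$ we have $Q(x,\dots,x)\le\tr(E^{(t)}_x)\,Q_{-t}(x,\dots,x)$, where $Q_{-t}$ is the marginal of the other parties. Since $\sum_x\tr(E^{(t)}_x)=d_t$, Cauchy--Schwarz gives $\gamma\le\sqrt{d_t/2^n}$. Hence $\qcorr_\epsilon(P)\ge k\big(n-2\log(1/\gamma)\big)$, and the coefficient $k$ is optimal as well.
\end{proof}

\end{document}
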